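\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,float}
\usepackage[a4paper,margin=2.6cm]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\rr}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\tinyb}{e^{-\Omega(m)}}

\title{The first-order complexity of convex polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex polynomials are the basic examples of objectives whose gradient is locally but not globally Lipschitz continuous. We determine how the dimension-free first-order complexity of minimizing them depends on the degree $d$. Let $R$ bound the distance from the initial point to a minimizer, and suppose that every point within distance $\rho$ of that minimizer is $\varepsilon$-optimal. The complexity is classically of order $R/\rho$ for quadratics and $(R/\rho)^2$ for general convex functions. We show that for deterministic methods and convex polynomials of degree $d$ it is $\min\{d^{3/2}R/\rho,(R/\rho)^2\}$, up to a factor $d^{o(1)}$. The first term is attained by a \emph{parameter-free} accelerated proximal gradient method, which allows an arbitrary convex composite term and whose complexity involves no Lipschitz constant. The lower bound rests on a construction of globally convex polynomials that reveal only one coordinate per gradient evaluation.
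\end{abstract}

\section{Introduction}

This paper studies the problem
\begin{equation}\label{prob}
F^*=\min_x\ \{F(x):=f(x)+P(x)\},
\end{equation}
where $f$ is a convex polynomial on $\rr^n$ of degree at most $d$, with $d\ge2$, and $P:\rr^n\to(-\infty,\infty]$ is proper, closed and convex. We assume that an optimal solution $x^*$ exists. The data are accessed through $f$, $\nabla f$ and the proximal operator of $P$. The goal is an \emph{$\varepsilon$-gap solution}, that is, a point $x$ with $F(x)-F^*\le\varepsilon$.

When the degree exceeds two, $\nabla f$ has no global Lipschitz constant. Lu and Mei \cite{LM} take this example as a motivation for their accelerated proximal gradient (APG) methods under local Lipschitz continuity. They obtain an $\varepsilon$-gap solution in $\cO(\varepsilon^{-1/2})$ iterations, with a factor that depends on the Lipschitz constant of $\nabla f$ on a ball containing all trial points. That bound makes no use of the fact that $f$ is a polynomial. We ask whether \emph{the degree can take the place of the Lipschitz constant, and at what price}.

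To make the question precise, define the growth function of $f$ at $x^*$ by
\[
\omega(r)=\max_{\|u\|\le r}\{f(x^*+u)-f(x^*)-\langle\nabla f(x^*),u\rangle\}.
\]
Given an initial point $x^0$ and $\varepsilon>0$, let $R$, $\rho$ and $\kappa$ satisfy
\begin{equation}\label{data}
\|x^0-x^*\|\le R,\qquad 0<\rho\le R,\qquad \omega(\rho)\le\varepsilon,\qquad \kappa=R/\rho .
\end{equation}
For $P=0$, the third condition says that the ball of radius $\rho$ about $x^*$ consists of $\varepsilon$-gap solutions.

Two extreme cases with $P=0$ are well understood. For a quadratic whose Hessian has norm $L$, one can take $\kappa=R\sqrt{L/(2\varepsilon)}$, and $\Theta(\kappa)$ gradient evaluations are necessary and sufficient \cite{NY}. For an arbitrary convex function, $N$ normalized subgradient steps of length $R/\sqrt N$ produce a point with gap at most $\omega(R/\sqrt N)$; see \cite[Section 3.2]{Nes04} and \cite{Gri}. Thus $\lceil\kappa^2\rceil$ evaluations suffice. This order cannot be improved even when $\omega$ is bounded by a quadratic \cite{GTD}, so growth at the solution does not by itself permit acceleration.

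Results between these extremes use additional constants. The universal bounds of \cite{Nes25} involve a curvature modulus taken over the whole domain. Rates faster than $t^{-2}$ are obtained in \cite{WMW} when the higher derivatives are controlled by powers of the gradient norm, and in \cite{DN} for a well-conditioned quartic form plus a linear term. Closest to our upper bound is the work of Lobanov \cite{Lob}. For $P=0$ and $\|\nabla^2f\|\le H_0+H_1(f-F^*)$, with the constants known, it gives the complexity $\cO(R\sqrt{H_0/\varepsilon}+(1+R\sqrt{H_1})(1+\log(\Delta_0/\varepsilon)))$, where $\Delta_0\ge\varepsilon$ bounds the initial gap. Lemma~\ref{lem:curv} below and Markov's inequality place convex polynomials in this class. That route yields $\cO(d^2\kappa(1+\log(\Delta_0/\varepsilon)))$, where the logarithm can be of order $d\log\kappa$. As for lower bounds, the standard hard instances are either quadratic or defined piecewise. We know of no earlier bound of this kind that separates polynomials of high degree from quadratics.

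Our contributions are the following.
\begin{itemize}
\item We give an APG method that finds an $\varepsilon$-gap solution of \eqref{prob} with $\cO(d^{3/2}\kappa+d^3)$ gradient evaluations, plus an additive logarithm caused by the initial step size. It needs none of $d$, $R$, $\rho$ and $\varepsilon$. After an initial period its iterates satisfy $F(x^t)-F^*\le\omega(Cd^{3/2}R/t)$ with an absolute constant $C$.
\item We prove that for every $\sigma>0$, any deterministic method needs $\Omega_\sigma(\min\{d^{3/2-\sigma}\kappa,\kappa^2\})$ gradient evaluations in high dimension, even when $P=0$. Hence the exponent $3/2$ is sharp. In particular, convex polynomials become as hard as arbitrary convex functions at degree $\kappa^{2/3+o(1)}$.
\end{itemize}

Subsection~\ref{sec:notation} fixes notation and records some classical facts. Section~\ref{sec:upper} presents the method and its complexity, and Section~\ref{sec:lower} presents the lower bound. All proofs are given in Section~\ref{sec:proof}, and Section~\ref{sec:conclude} lists some remaining questions.

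\subsection{Notation and terminology}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm, $\prox_{aP}(z)=\arg\min_x\{aP(x)+\frac12\|x-z\|^2\}$, and
\[
D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .
\]
The Chebyshev polynomial $T_k$ satisfies $|T_k|\le1$ on $[-1,1]$ and $T_k(\cosh s)=\cosh ks$. Consequently,
\begin{equation}\label{Tk}
T_k(s)\le(2s)^k\quad(s\ge1),\qquad 2^{k\sqrt s-1}\le T_k(1+s)\le\cosh(k\sqrt{2s})\quad(0\le s\le1).
\end{equation}
We use three facts from approximation theory (see \cite{BE,DL}). In the first two, $q$ is a univariate polynomial of degree at most $k$.
\begin{itemize}
\item \emph{Markov's inequality.} On an interval of length $\ell$, $\max|q'|\le(2k^2/\ell)\max|q|$.
\item \emph{Chebyshev's inequality.} For $|s|\ge1$, $|q(s)|\le T_k(|s|)\max_{[-1,1]}|q|$.
\item \emph{Jackson's theorem.} If $\vartheta\mapsto h(\cos\vartheta)$ is $C^j$ and its $j$th derivative is bounded by $B$, then for each $k\ge1$ some polynomial of degree at most $k$ is within $C_jBk^{-j}$ of $h$ on $[-1,1]$.
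\end{itemize}

\section{An accelerated proximal gradient method for convex polynomial optimization}\label{sec:upper}

Like the method of \cite{LM}, our method is built on the three-sequence scheme of \cite{AT,Tse}. When a trial step is rejected, however, it keeps the point $y^t$ and shortens the step taken from it. This damping, and the doubling and halving that go with it, adapt a device introduced in \cite{CHJJS} for Monteiro--Svaiter acceleration.

\begin{algorithm}[H]
\caption{A parameter-free APG method for problem \eqref{prob}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x^0=z^0\in\dom(P)$ and $\gamma_0>0$. Set $A_0=0$ and $\alpha_0=1$.
\FOR{$t=0,1,\dots$}
\STATE Set $y^t=(1-\alpha_t)x^t+\alpha_tz^t$. Set $\bar a_t=\gamma_0$ if $t=0$, and $\bar a_t=\alpha_tA_t/(1-\alpha_t)$ otherwise.
\STATE For $a>0$ let $z^t(a)=\prox_{aP}(z^t-a\nabla f(y^t))$, and call $a$ \emph{acceptable} if
\begin{equation}\label{test}
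4a\,D_f\big(y^t+\alpha_t(z^t(a)-z^t),\,y^t\big)\le\alpha_t\|z^t(a)-z^t\|^2 .
\end{equation}
\STATE (\emph{Full step}) If $\bar a_t$ is acceptable, set $a_t=\bar a_t$ and $\alpha_{t+1}=\min\{2\alpha_t,1/2\}$.
\STATE (\emph{Damped step}) Otherwise test $2^{-i}\bar a_t$ for $i=1,2,4,\dots$ until one is acceptable. Then bisect on the integer $i$ to find an acceptable $a_t=2^{-i}\bar a_t$ such that $2a_t$ is not acceptable. Set $\alpha_{t+1}=\alpha_t/2$.
\STATE Set $z^{t+1}=z^t(a_t)$, $A_{t+1}=A_t+a_t$ and $x^{t+1}=(A_tx^t+a_tz^{t+1})/A_{t+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{rem}\label{rem:tests}
Each iteration evaluates $f$ and $\nabla f$ at $y^t$. Each test of \eqref{test} costs one further value of $f$ and one proximal evaluation. The bisection maintains one rejected and one accepted exponent, so it does not require acceptability to be monotone. If $2^{-i}\bar a_t$ is acceptable for all $i\ge i^*\ge0$, then iteration $t$ makes $\cO(\log(2+i^*))$ tests.
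\end{rem}

The next two results bound the \emph{complexity} and the \emph{convergence rate} of Algorithm~\ref{alg}. They are proved in Subsection~\ref{sec:proof1}.

\begin{thm}\label{thm:upper}
Suppose that \eqref{data} holds, and let
\[
\bar N=d^{3/2}\kappa+d^3+\big|\log(\gamma_0\varepsilon/R^2)\big| .
\]
Algorithm~\ref{alg} is well defined, and there is $N=\cO(\bar N)$ such that $F(x^t)-F^*\le\varepsilon$ for all $t\ge N$. The first $N$ iterations use $N$ evaluations of $\nabla f$ and $\cO(\bar N\log d)$ evaluations of $f$ and of the proximal operator of $P$. The hidden constants are absolute.
\end{thm}

\begin{cor}\label{cor:rate}
There is an absolute constant $C$ with the following property. If $f$ is not affine, $R>0$, $\|x^0-x^*\|\le R$ and $t\ge C(d^3+|\log(\gamma_0\omega(R)/R^2)|)$, then
\[
F(x^t)-F^*\le\omega\Big(\frac{Cd^{3/2}R}{t}\Big)\le\sum_{k=2}^d\frac{\|\nabla^kf(x^*)\|}{k!}\Big(\frac{Cd^{3/2}R}{t}\Big)^k .
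\]
\end{cor}

\begin{rem}
The coefficient of $t^{-2}$ involves only the Hessian at $x^*$. The higher Taylor coefficients, which can make the local Lipschitz constant in \cite{LM} arbitrarily large, come with higher powers of $1/t$. For example, if $P=0$, $d$ is even and $f(x)=\|Ax-b\|_d^d$ with $Ax=b$ solvable, then the rate is $\cO(t^{-d})$ with no dependence on the small singular values of $A$.
\end{rem}

\section{A lower complexity bound for convex polynomial optimization}\label{sec:lower}

Here we take $P=0$ and $x^0=0$. A \emph{deterministic $(N,N')$-method} on $\rr^n$ makes at most $N$ queries to $\nabla f$ and at most $N'$ queries to $f$, and then outputs a point. Each query and the output may be arbitrary functions of the previous answers and of $d,R,\rho,\varepsilon$. All answers are exact. The following theorem is proved in Subsection~\ref{sec:proof2}.

\begin{thm}\label{thm:lower}
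For every $\sigma>0$ there is $c_\sigma>0$ with the following property. Let $d\ge2$, let $\varepsilon,R,\rho>0$ with $\kappa=R/\rho\ge200$, and let
\[
N<c_\sigma\min\{d^{3/2-\sigma}\kappa,\ \kappa^2\},\qquad N'\ge0,\qquad n\ge\kappa^2+N+N'+1 .
\]
For every deterministic $(N,N')$-method on $\rr^n$, there is a convex polynomial $f$ of degree at most $d$, with a minimizer satisfying \eqref{data}, on which the method does not output an $\varepsilon$-gap solution.
\end{thm}

\begin{rem}
(i) If $\kappa\ge d^{3/2}$, Theorem~\ref{thm:upper} with $\gamma_0=R^2/\varepsilon$ gives $\cO(d^{3/2}\kappa)$ gradient evaluations. Otherwise the normalized subgradient method gives $\cO(\kappa^2)$. The complexity for $P=0$ is therefore $\min\{d^{3/2}\kappa,\kappa^2\}$ up to a factor $d^{o(1)}$ that does not depend on $\kappa$.

(ii) Both proofs explain the exponent as $d^{3/2}=\sqrt{d^2\cdot d}$. The factor $d^2$ is the constant in Markov's inequality. The factor $d$ is the number of orders of magnitude that $\omega$ can lose when its argument is halved. The hard instance uses both effects at once: it has about $d$ stages of decreasing magnitude, each with about $d^2$ blocks of variables.
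\end{rem}

\section{Proof of the main results}\label{sec:proof}

The two subsections are independent, and symbols introduced in one are local to it.

\subsection{Proof of the main results in Section \ref{sec:upper}}\label{sec:proof1}

The proof uses three lemmas. The first bounds the curvature of $f$ at $y$ in terms of $D_f(x^*,y)$. The second shows that $D_f(x^*,y^t)$ is also a source of progress for the method. The third concludes that a damped step makes a definite amount of progress.

\begin{lemma}\label{lem:curv}
Let $r>0$, $y\in\rr^n$ and $s=D_f(x^*,y)+\omega(r)$. Then:
\begin{enumerate}[label=(\roman*)]
\item $\omega(\lambda r)\le(2\lambda)^d\omega(r)$ for all $\lambda\ge1$;
\item $\|\nabla f(y)-\nabla f(x^*)\|\le s/r$;
\item $D_f(y+v,y)\le12d^2s\|v\|^2/r^2$ whenever $\|v\|\le r/(8d^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (i) is Chebyshev's inequality on lines through $x^*$. For $\|u\|\le r$,
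\[
0\le D_f(x^*+u,y)=D_f(x^*,y)+D_f(x^*+u,x^*)-\langle\nabla f(y)-\nabla f(x^*),u\rangle .
\]
This gives (ii), and then also $D_f(x^*+u,y)\le2s$.

For any $w\in\rr^n$, the function $q(\tau)=D_f(y+\tau(w-y),y)/\tau$ is a polynomial with $q(0)=0$. By convexity, $0\le q\le D_f(w,y)$ on $[0,1]$. Markov's inequality for $q-D_f(w,y)/2$ gives $|q'|\le d^2D_f(w,y)$ on $[0,1]$. The polynomial $q(\tau)/\tau$ therefore obeys the same bound there. Since $T_d(1+1/(2d^2))\le\cosh1<2$, Chebyshev's inequality yields
\begin{equation}\label{line}
D_f(y+\tau(w-y),y)\le2d^2\tau^2D_f(w,y)\qquad\text{for }|\tau|\le1/(4d^2).
\end{equation}
For $v\ne0$ as in (iii), let $u=rv/\|v\|$ and $\tau=2\|v\|/r\le1/(4d^2)$. Then $y+v$ is the midpoint of $y+\tau(x^*+u-y)$ and $y-\tau(x^*-y)$. Convexity and \eqref{line} give $D_f(y+v,y)\le d^2\tau^2(2s+s)$, which is (iii).
\end{proof}

Let $\Delta_t=F(x^t)-F^*$ and $\Phi_t=A_t\Delta_t+\frac12\|z^t-x^*\|^2$. In the next two proofs we omit the index $t$ and write $x^+,z^+$ for $x^{t+1},z^{t+1}$.

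\begin{lemma}\label{lem:pot}
Every completed iteration of Algorithm~\ref{alg} satisfies
\[
\Phi_{t+1}\le\Phi_t-a_tD_f(x^*,y^t)-\tfrac14\|z^{t+1}-z^t\|^2 .
\]
In particular, $A_t\Delta_t\le R^2/2$ and $\|z^t-x^*\|\le R$ for all generated iterates.
\end{lemma}

\begin{proof}
Let $\ell(u)=f(y)+\langle\nabla f(y),u-y\rangle+P(u)$. This is a convex minorant of $F$ with $\ell(x^*)=F^*-D_f(x^*,y)$. Put $\hat x=(1-\alpha)x+\alpha z^+=y+\alpha(z^+-z)$ and $B=a(1-\alpha)/\alpha$, and note that $0\le B\le A$. By \eqref{test} and the convexity of $\ell$,
\[
\tfrac a\alpha F(\hat x)\le\tfrac a\alpha\ell(\hat x)+\tfrac14\|z^+-z\|^2\le BF(x)+a\ell(z^+)+\tfrac14\|z^+-z\|^2 .
\]
Since $z^+$ minimizes the $1$-strongly convex function $a\ell+\frac12\|\cdot-z\|^2$,
\[
a\ell(z^+)+\tfrac12\|z^+-z\|^2+\tfrac12\|z^+-x^*\|^2\le a\ell(x^*)+\tfrac12\|z-x^*\|^2 .
\]
Finally, $(A+a)x^+=(A-B)x+\frac a\alpha\hat x$, so $(A+a)F(x^+)\le(A-B)F(x)+\frac a\alpha F(\hat x)$. Adding the three inequalities proves the first claim. The others follow from $\Phi_0\le R^2/2$.
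\end{proof}

\begin{lemma}\label{lem:step}
The following hold at iteration $t$ of Algorithm~\ref{alg}.
\begin{enumerate}[label=(\roman*)]
\item Every $a>0$ with $a\big[14^d(1-\alpha_t)\Delta_t+2\omega(24d^2\alpha_tR)\big]\le\alpha_tR^2$ is acceptable.
\item If the step is damped, then for every $r>0$,
\[
\Phi_t-\Phi_{t+1}+a_t\omega(r)\ge\frac{2^{-10}r^2}{d^2\alpha_t+d^4\alpha_t^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $r=24d^2\alpha R$ and $h(u)=D_f(x^*+u,x^*)$. Since $-\nabla f(x^*)\in\partial P(x^*)$, we have $h(x-x^*)\le\Delta$. Thus $0\le h(\tau(x-x^*))\le\Delta$ for $\tau\in[0,1]$, and Chebyshev's inequality gives $h(4(x-x^*))\le T_d(7)\Delta\le14^d\Delta$. With $u=y-x^*$, convexity gives
\begin{align*}
D_f(x^*,y)&=\langle\nabla h(u),u\rangle-h(u)\le h(2u)\\
&\le\tfrac12h\big(4(1-\alpha)(x-x^*)\big)+\tfrac12h\big(4\alpha(z-x^*)\big)\le14^d(1-\alpha)\Delta+\omega(r).
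\end{align*}
Hence $s=D_f(x^*,y)+\omega(r)$ satisfies $as\le\alpha R^2$. The proximal operator is nonexpansive and $x^*=\prox_{aP}(x^*-a\nabla f(x^*))$. So Lemma~\ref{lem:curv}(ii) gives $\|z(a)-x^*\|\le R+as/r\le2R$, and therefore $\alpha\|z(a)-z\|\le3\alpha R=r/(8d^2)$. By Lemma~\ref{lem:curv}(iii), the left side of \eqref{test} is at most $48d^2as\alpha^2r^{-2}\|z(a)-z\|^2\le\alpha\|z(a)-z\|^2$.

(ii) Let $p=z-z(a)$ and $q=z-z(2a)$, where $a=a_t$. Monotonicity of $\partial P$ gives $\langle2p-q,q-p\rangle\ge0$. Hence $2\|p\|^2+\|q\|^2\le3\|p\|\|q\|$, which implies $\|q\|\le2\|p\|$. If $\alpha\|q\|>r/(8d^2)$, then $\frac14\|p\|^2\ge2^{-10}r^2/(d^4\alpha^2)$. Otherwise Lemma~\ref{lem:curv}(iii) applies to $v=-\alpha q$. As $2a$ is not acceptable, it gives $a(D_f(x^*,y)+\omega(r))>r^2/(96d^2\alpha)$. In both cases the claim follows from Lemma~\ref{lem:pot}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
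By Lemmas~\ref{lem:pot} and \ref{lem:step}(i) and induction, every iteration terminates. Let $N\le\infty$ be the first index with $A_N\ge R^2/\varepsilon$. Lemma~\ref{lem:pot} gives $\Delta_t\le\varepsilon$ for all $t\ge N$.

Let $\Gamma=2(48d^2\kappa)^d$, so that $\log\Gamma=\cO(\bar N)$. By Lemmas~\ref{lem:curv}(i) and \ref{lem:step}(i), every $a\le R^2/(\Gamma\varepsilon)$ is acceptable at $t=0$. Iteration $0$ therefore makes $\cO(\bar N)$ tests, and $A_1\ge\min\{\gamma_0,R^2/(2\Gamma\varepsilon)\}$. We may assume $N>1$. Divide the remaining iterations into phases
\[
\cT_j=\{1\le t<N:\ 8^{-d(j+1)}\le\varepsilon A_t/R^2<8^{-dj}\},\qquad 0\le j\le j_1,
\]
where $1\in\cT_{j_1}$. Each phase consists of consecutive iterations, and the bound on $A_1$ gives $d(j_1+1)=\cO(\bar N)$. Put $\rho_j=4^j\rho$, so that $\omega(\rho_j)\le8^{dj}\varepsilon$ by Lemma~\ref{lem:curv}(i). For $t\ge1$ we have $\alpha_t\le1/2$ and hence $A_{t+1}\le2A_t$. It follows that
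\begin{equation}\label{phase}
A_t\,\omega(\rho_j)\le R^2\quad(t\in\cT_j),\qquad\sum_{t\in\cT_j}a_t\,\omega(\rho_j)\le2R^2 .
\end{equation}
A full step has $A_{t+1}=A_t/(1-\alpha_t)\ge e^{\alpha_t}A_t$. So the sum of $\alpha_t$ over the full steps of a phase is at most $\log(2\cdot8^d)$. Moreover, $\alpha_{t+1}-\alpha_t$ is at most $\alpha_t$ in a full step and equals $-\alpha_t/2$ in a damped step. By telescoping, the sum over the damped steps of a phase is at most $1$ plus twice the sum over its full steps. Thus
\begin{equation}\label{sumalpha}
\sum_{t\in\cT_j}\alpha_t=\cO(d).
\end{equation}

Let $\beta_j=\min\{1/4,\,2^j/(\sqrt d\,\kappa)\}$. We count three kinds of iterations $t\in\cT_j$.
\begin{enumerate}[label=(\alph*)]
\item \emph{Steps with $\alpha_t>\beta_j$.} By \eqref{sumalpha}, phase $j$ has $\cO(d+2^{-j}d^{3/2}\kappa)$ of them.
\item \emph{Damped steps with $\alpha_t\le\beta_j$.} Sum Lemma~\ref{lem:step}(ii) with $r=\rho_j$, and use \eqref{phase} and the fact that $\Phi_t$ is nonincreasing with values in $[0,R^2/2]$. The number of such steps in phase $j$ is
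\[
\cO\big(16^{-j}\kappa^2(d^2\beta_j+d^4\beta_j^2)\big)=\cO\big(4^{-j}(d^{3/2}\kappa+d^3)\big).
\]
\item \emph{Full steps with $\alpha_t\le\beta_j$.} Each of these doubles $\alpha_t$. For $t\ge1$ only damped steps decrease $\alpha_t$, they halve it, and $\alpha_t\le\alpha_1$. So over all phases these steps are no more numerous than the damped steps, all of which are counted in (a) or (b).
\end{enumerate}
Summing over $j$ gives $N=\cO(\bar N)$.

It remains to count the tests. For $t\in\cT_j$ we have $\bar a_t\le2\alpha_tA_t$. By Lemmas~\ref{lem:curv}(i), \ref{lem:pot} and \ref{lem:step}(i) and by \eqref{phase}, the value $2^{-i}\bar a_t$ is acceptable whenever
\[
2^i\ge14^d+4\big(2+48d^2\,4^{-j}\kappa\alpha_t\big)^d .
\]
By Remark~\ref{rem:tests}, iteration $t$ makes $\cO(\log d+4^{-j}\kappa\alpha_t)$ tests. By \eqref{sumalpha}, the total over $1\le t<N$ is $\cO(N\log d+d\kappa)$.
\end{proof}

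\begin{proof}[\textbf{Proof of Corollary \ref{cor:rate}}]
Apply Theorem~\ref{thm:upper} with $\rho=Cd^{3/2}R/t\le R$ and $\varepsilon=\omega(\rho)>0$. Lemma~\ref{lem:curv}(i) gives $0\le\log(\omega(R)/\varepsilon)\le d\log(2\kappa)\le d\kappa$. Hence $\bar N\le3t/C$, and $N\le t$ if $C$ is large enough. The second inequality is Taylor's formula at $x^*$.
\end{proof}

\subsection{Proof of the main results in Section \ref{sec:lower}}\label{sec:proof2}

Let $X_k$ be the span of the first $k$ coordinate vectors, with $X_0=\{0\}$. Following \cite{CDHS}, we call $f$ a \emph{zero-chain} if $\nabla f(x)\in X_{k+1}$ whenever $x\in X_k$.

\begin{defi}\label{def:hard}
A convex polynomial $f$ on $\rr^{LK}$ is \emph{$(L,K)$-hard} if it is a zero-chain and has a minimizer $x^*$ such that $\|x^*\|\le2K\sqrt L$, $f(x)\le f(x^*)+1$ when $\|x-x^*\|\le0.01$, and $f(x)>f(x^*)+1$ when $x\in X_{LK-1}$.
\end{defi}

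We shall construct such polynomials with degree about $L^{1/3}$, independently of $K$. The starting points are two classical instances, a shifted maximum of coordinates and a quadratic chain \cite{NY,Nes04}. The difficulty is that polynomial approximation preserves neither convexity nor the zero-chain property. We restore the zero-chain property by explicit corrections. We then show that all errors are small \emph{relative to the function value}, which allows convexity to be restored by multiplying with a quadratic.

Fix $\nu\in(0,1/10)$. Let $J$ be an integer that is sufficiently large in terms of $\nu$, and set
\[
\delta=\frac1{100J},\quad I=[-\delta,2+\delta],\quad m=\lceil J^{1/2+\nu}\rceil,\quad \bar m=\lceil J^{1/2+4\nu}\rceil,\quad\hat m=\lceil J^{1/2+5\nu}\rceil .
\]
We write $\poly$ for a bound that is $\cO(J^C)$ for some $C$, and $\negl$ for a bound that is $\cO(J^{-C})$ for every $C$. We write $\tinyb$ for a bound that is $\cO(e^{-cm})$ for some $c>0$. These bounds depend only on $J$, $\nu$ and the order of any derivative involved. For a function $h$, let $[h]_k(x)$ be the sum of the norms of its derivatives of orders $0,\dots,k$ at $x$.

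All polynomials below have degree at most $\poly$. By Markov's inequality, a bound for such a polynomial on a box with at most $J+1$ sides, each of length at least $1/2$, extends to its derivatives of any fixed order at the cost of a factor $\poly$. We use this without further mention.

Fix a nonincreasing $C^\infty$ function $\phi$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$.

\begin{lemma}\label{lem:uni}
There exist univariate polynomials $\phi_s$, $\chi$, $g$ and $v$ as follows.
\begin{enumerate}[label=(\roman*)]
\item For $s\in[\delta,1]$, $\phi_s$ has degree $\cO(J^\nu s^{-1/2})$, maps $I$ into $[0,1]$, and satisfies $|\phi_s(a)-\phi((a+2\delta)/s)|\le\negl$ on $I$.
\item $\chi$ has degree $\cO(m)$ and $\chi(0)=1$. Its absolute value is $\cO(1)$ on $I$, at most $\negl$ on $[2\delta,2+\delta]$, and at most $\tinyb$ on $[0.02,2+\delta]$.
\item $g$ has degree $\cO(m)$, is even and nonnegative, and is nondecreasing on $[0,\infty)$. Moreover, $g(0.1)\le\tinyb$, $g(0.2)\ge1-\negl$ and $g(1)=1$.
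\item $v$ has degree $\cO(\bar m)$ and is even, nonnegative and convex. Moreover, $v(0.1)\le\tinyb$, $v(1)v'(1)\le\poly$, $v(y)\ge y^2/36$ for $y\ge0.3$, and
\begin{equation}\label{wall}
T_{\bar m}(y)\le\negl\cdot v(y)^2\qquad\text{for }y\ge1+\delta .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Substitute $a+2\delta=u(\vartheta)=2-2\cos\vartheta$, which covers $I$. We have $|u'|\le2\sqrt u$ and $|u^{(j)}|\le2$ for $j\ge1$. Hence $|u^{(j)}/s|\le2s^{-j/2}$ for all $j\ge1$ wherever $u\le s$. By the chain rule, the $j$th derivative of $\phi(u(\vartheta)/s)$ is $\cO_j(s^{-j/2})$. Jackson's theorem shows that the best approximation $q$ of degree $\lceil J^\nu s^{-1/2}\rceil$ has error $e=\cO_j(J^{-\nu j})$ for every $j$. Take $\phi_s=(q+e)/(1+2e)$.

(ii) Take $\chi(b)=(1-b/3)^m\phi_{4\delta}(b)/\phi_{4\delta}(0)$, and use (i) and $m\delta\le1$.

(iii) Take $g(y)=Z^{-1}\int_0^{y^2}(1-(s-0.025)^2)^{2m}\,ds$, with $Z$ chosen so that $g(1)=1$. The integrand is at most $\tinyb$ on $[0,0.01]\cup[0.04,1]$, and $Z^{-1}=\cO(\sqrt m)$.

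(iv) Define $v$ by $v(0)=v'(0)=0$ and $v''=g\cdot(1+(T_{\bar m}'')^2)$. The bounds at $0.1$ and $1$ follow from (iii). As $v''\ge1/2$ on $[0.2,\infty)$, we get $v(y)\ge(y-0.2)^2/4\ge y^2/36$ for $y\ge0.3$. On $[1,\infty)$ we have $v''\ge T_{\bar m}''$, so
\[
T_{\bar m}(y)\le1+\bar m^2(y-1)+v(y)\le\poly\cdot v(y).
\]
For $y\ge1+\delta$, \eqref{Tk} gives $1/T_{\bar m}(y)\le\negl$. Multiplying this by the square of the last display proves \eqref{wall}.
\end{proof}

Next we smooth the shifted maximum by giving each term a random slope. Let $\xi_1,\dots,\xi_J\in[1/2,1]$ be independent with $\Pr(\xi_i>s)=\phi(s)$. For $a\in(-2\delta,\infty)^J$ define
\[
M(a)=\mathbb E\max\{0,Z_1,\dots,Z_J\},\qquad Z_i=0.4-20\delta i-(a_i+2\delta)/\xi_i .
\]
This function is convex and nonnegative. If $a_{i-1}\le8\delta$, then $Z_{i-1}\ge0.4-20\delta i>Z_i$. Together with $20\delta J=0.2$, this gives
\begin{equation}\label{Mprop}
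M=0\ \text{ if }\min_ia_i\ge0.4,\qquad M\ge0.05\ \text{ if }\min_ia_i\le0.05,\qquad\partial_iM=0\ \text{ if }a_{i-1}\le8\delta .
\end{equation}
The next lemma approximates $M^2$ with degree about $\sqrt J$. It uses the Chebyshev approximation of the AND function from \cite{NS}. The grouping of variables by cost is modeled on variable-time quantum search \cite{Amb}.

\begin{lemma}\label{lem:Q}
$M$ is $C^\infty$ near $I^J$. There is a polynomial $Q$ of degree at most $J^{1/2+3\nu}$ such that $[Q]_3\le\poly$ and $[Q-M^2]_3\le\negl$ on $I^J$, and $[Q]_2\le\tinyb$ on $[0.7,1.3]^J$.
\end{lemma}

\begin{proof}
For $h\in[0,0.4]$ let $s_i=0.4-20\delta i-h$ and $\pi_i=\Pr(Z_i>h)$. Thus $\pi_i=\phi((a_i+2\delta)/s_i)$ if $s_i>0$, and $\pi_i=0$ otherwise. Splitting according to the first index with $Z_i>h$, we get
\[
M=\sum_{i=1}^JM_i,\qquad M_i=\int_0^{0.4}\pi_i\prod_{k<i}(1-\pi_k)\,dh .
\]
For $a_i>-3\delta/2$, $\pi_i$ vanishes unless $s_i>\delta/2$. So the integrands are smooth in $(h,a)$ for $a$ near $I^J$, and the derivatives of $M$ of each fixed order are at most $\poly$ there.

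Fix $h$ and $i$. On $I$, the functions $\pi_k$ with $s_k\le\delta$ vanish. Divide the other indices $k<i$ into $\cO(\log J)$ groups
\[
G_w=\{k<i:\ w\delta<s_k\le2w\delta\},\qquad w=1,2,4,\dots,
\]
and note that $|G_w|\le w$. Let $q=\lceil J^\nu\sqrt w\rceil$ and $W(z)=T_q(1+(1-z)/w)/T_q(1+1/w)$. Then $W(0)=1$, and $|W|\le\negl$ on $[1,w]$ by \eqref{Tk}. Let $B_k$, $k\in G_w$, be independent Bernoulli variables with means $p_k$. Then $\mathbb E\,W(\sum_kB_k)$ is a polynomial of degree at most $q$ in $(p_k)$, and it differs from $\prod_k(1-p_k)$ by at most $\negl$. Substituting $p_k=\phi_{s_k}(a_k)$, we approximate $\prod_{k\in G_w}(1-\pi_k)$ on $I^J$ with error $\negl$ and degree
\[
\cO\big(J^\nu\sqrt w\cdot J^\nu(w\delta)^{-1/2}\big)=\cO(J^{1/2+2\nu}).
\]
Multiply these polynomials over all groups, and then by $\phi_{s_i}(a_i)$, or by $0$ if $s_i\le\delta$. This approximates the integrand of $M_i$. Taking a sufficiently fine Riemann sum in $h$, we obtain a polynomial $\widetilde M_i$ of degree $\cO(J^{1/2+2\nu}\log J)$ with $|\widetilde M_i-M_i|\le\negl$ on $I^J$. Define
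\[
Q(a)=\Big(\sum_{i=1}^Jg\big((1-a_i)/3\big)\,\widetilde M_i(a)\Big)^2 .
\]
On $I$ the factor $g((1-a_i)/3)$ lies in $[0,1]$. It is at least $1-\negl$ wherever $M_i\ne0$, since then $a_i\le0.4$. Hence $|Q-M^2|\le\negl$ on $I^J$, and in particular $Q=\cO(1)$ there. On $[0.7,1.3]^J$ all these factors are at most $\tinyb$. This proves the two bounds on $Q$.

Finally, the derivatives of $Q-M^2$ of each fixed order are at most $\poly$ on $I^J$. For a $C^2$ function $\psi$ on $I$ and $0<e\le1$, Taylor's formula gives $\max|\psi'|\le2\max|\psi|/e+e\max|\psi''|$. So $|\psi|\le\negl$ and $|\psi''|\le\poly$ imply $|\psi'|\le\negl$. Applying this three times along coordinate lines gives $[Q-M^2]_3\le\negl$.
\end{proof}

We now define the hard instance. Let $S=\lceil\sqrt J\rceil$ and $L=SJ$, and let $K\ge1$ be any integer. Split $x\in\rr^{LK}$ into consecutive blocks $(x_{l,1},\dots,x_{l,K})$, $1\le l\le L$, and put
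\[
a_l=\frac{x_{l,1}}{\sqrt K},\qquad b_l=\frac{x_{l,K}}{\sqrt K},\qquad r_l=2\Big(\sum_{k<K}(x_{l,k+1}-x_{l,k})^2\Big)^{1/2},\qquad\|x\|_\circ^2=\sum_l(a_l^2+r_l^2).
\]
The norm $\|\cdot\|_\circ$ comes from an inner product, and derivatives with respect to $x$ will be measured in it. Since $|x_{l,k}-x_{l,1}|\le\sqrt K\,r_l/2$, we have
\begin{equation}\label{norms}
|b_l-a_l|\le r_l/2,\qquad\|x\|_\circ^2\le17\|x\|^2,\qquad\|x\|^2\le\tfrac54K^2\|x\|_\circ^2 .
\end{equation}
Let $\bar x=\sqrt K(1,\dots,1)$, so that $\|\bar x\|_\circ=\sqrt L$ and $\|x-\bar x\|_\circ^2=\sum_l((1-a_l)^2+r_l^2)$. If $b_L=0$, then $|1-a_L|+r_L/2\ge1$. Therefore
\begin{equation}\label{far}
\|x-\bar x\|_\circ^2\ge4/5\qquad\text{for all }x\in X_{LK-1}.
\end{equation}
Define
\[
\lambda_l=|1-a_l|+r_l,\qquad V_l=v(1-a_l+r_l)+v(1-a_l-r_l).
\]
As a function of $(a_l,r_l)$, $V_l$ is convex and is even in $r_l$, hence nondecreasing in $r_l\ge0$. It is therefore a polynomial in $a_l$ and $r_l^2$ and a convex function of $x$. Also $v(\lambda_l)\le V_l\le2v(\lambda_l)$.

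For $1\le j\le S$, \emph{stage} $j$ consists of the blocks $l=(j-1)J+i$ with $1\le i\le J$. Let $a^j\in\rr^J$ collect their variables $a_l$. Let $\theta=J^{-p}$, where the positive integer $p$ is chosen in Lemma~\ref{lem:rel}, and let $\tau=\theta^{S+1}$. For $l=(j-1)J+i$ set
\[
q_l=\theta^j\,\partial_iQ(a^j_1,\dots,a^j_{i-1},0,\dots,0)-8\theta^{j+1}v(1)v'(1)-2\tau ,
\]
and for $l\ge2$ set $E_l=a_l\,\chi(b_{l-1})\,q_l$. Finally, define
\begin{align}
H_0&=\tau\big(1+\|x-\bar x\|_\circ^2\big)+\sum_{j=1}^S\theta^{j+1}\sum_{l\text{ in stage }j}V_l^2,\notag\\
\Psi&=H_0+\sum_{j=1}^S\theta^jQ(a^j)-\sum_{l=2}^LE_l,\notag\\
f&=\Big(1+\frac{\|x\|_\circ^2}{8J^4}\Big)\Psi+\Big(\frac{2\|x\|_\circ}{J^2}\Big)^{2\hat m}.\label{deff}
\end{align}
The polynomials $Q$ and $E_l$ have degree at most $\bar m$, $\Psi$ has degree $\cO(\bar m)$, and $f$ has degree $2\hat m$.

\begin{lemma}\label{lem:chain}
The polynomial $f$ in \eqref{deff} is a zero-chain.
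\end{lemma}

\begin{proof}
Let $x\in X_k$. The quadratic forms $r_l^2$ and $\|x\|_\circ^2$ are tridiagonal, so their gradients at $x$ lie in $X_{k+1}$. It thus suffices to treat $\Psi$. Regard $\Psi$ as a polynomial in the formal variables $a_l$, $b_l$ and $r_l^2$, and apply the chain rule.

The derivative $\partial\Psi/\partial b_l$ vanishes unless $l<L$ and $a_{l+1}\ne0$, and in that case $\nabla b_l\in X_k$. Now suppose that $\nabla a_l\notin X_{k+1}$. Then $l\ge2$, $b_{l-1}=0$, and the blocks $l,l+1,\dots$ of $x$ vanish. At such a point the derivative of $H_0+\sum_j\theta^jQ(a^j)$ with respect to $a_l$ is exactly $q_l$. The derivative of $E_l$ is $\chi(0)q_l=q_l$. A term $E_{l'}$ with $l'<l$ does not involve $a_l$, and one with $l'>l$ has the factor $a_{l'}=0$. Hence $\partial\Psi/\partial a_l=0$.
\end{proof}

Given $x$, call a stage \emph{regular} if $\lambda_l\le1+\delta$ for all its blocks. By \eqref{norms}, both $|1-a_l|$ and $|1-b_l|$ are at most $\lambda_l$, so $a_l,b_l\in I$ in a regular stage. In a neighborhood of $x$ define the smooth function
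\[
H=H_0+\sum_{j\text{ regular at }x}\theta^jM(a^j)^2 ,
\]
where the set of stages in the sum is held fixed.

\begin{lemma}\label{lem:rel}
There is $p$, depending only on $\nu$, such that for all sufficiently large $J$, all $K$ and all $x$,
\[
[\Psi-H]_2(x)\le J^{-5}H(x).
\]
\end{lemma}

\begin{proof}
All quantities are evaluated at $x$. Until the last step we use only $\theta\le1$, so the bounds $\poly$, $\negl$ and $\tinyb$ do not depend on $p$. For a block $l$ in stage $j$, the definition of $H$ and \eqref{Mprop} give
\begin{equation}\label{Hlow}
H\ge\tau,\qquad H\ge\theta^{j+1}v(\lambda_l)^2,\qquad H\ge\theta^j/400\ \text{ if stage $j$ is regular and }a_l\le0.05 .
\end{equation}
The linear forms $a_l$ and $b_l$ have norm at most $2$ with respect to $\|\cdot\|_\circ$. So, up to a factor $\poly$, it suffices to bound derivatives with respect to these variables. We estimate each term of $\Psi-H$.

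\emph{Case 1: $\theta^j(Q-M^2)(a^j)$ for a regular stage $j$.} If $a^j\in[0.7,1.3]^J$, then $M$ vanishes near $a^j$, and Lemma~\ref{lem:Q} bounds the contribution by $\tinyb\le(\tinyb/\tau)H$. Otherwise $\lambda_l\ge0.3$ for some block of the stage. Then Lemma~\ref{lem:Q}, Lemma~\ref{lem:uni}(iv) and \eqref{Hlow} bound the contribution by $\theta^j\negl\le(\negl/\theta)H$.

\emph{Case 2: $\theta^jQ(a^j)$ for a stage $j$ that is not regular.} Let $\lambda>1+\delta$ be the largest $\lambda_l$ in the stage. The partial derivatives of $Q$ of orders $0,1,2$ are at most $\poly$ on $[0,2]^J$. Chebyshev's inequality on the line through $(1,\dots,1)$ and $a^j$ bounds them at $a^j$ by $\poly\cdot T_{\bar m}(\lambda)$. By \eqref{wall} and \eqref{Hlow}, the contribution is at most $(\negl/\theta)H$.

\emph{Case 3: $E_l$, where $l=(j-1)J+i$.} Let $j'\in\{j-1,j\}$ be the stage of block $l-1$. The polynomial $\theta^{-j}E_l$ in the variables $(a^j,b_{l-1})$ is at most $\poly$ in absolute value on $I^{J+1}$. If stage $j$ or stage $j'$ is not regular, the argument of Case~2 applies, with $\lambda$ maximized over both stages, and gives $(\negl/\theta)H$.

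Suppose that both stages are regular. Then $r_{l-1}\le a_{l-1}+\delta$, so \eqref{norms} gives
\begin{equation}\label{ab}
a_{l-1}\le2b_{l-1}+\delta .
\end{equation}
If $b_{l-1}\ge0.02$, Lemma~\ref{lem:uni}(ii) gives $[E_l]_2\le\tinyb\le(\tinyb/\tau)H$. Otherwise $a_{l-1}\le0.05$ by \eqref{ab}, so $H\ge\theta^{j'}/400$. There are then three possibilities.
\begin{itemize}
\item If $i=1$, then $j=j'+1$ and $[E_l]_2\le\theta^j\poly\le\theta\cdot\poly\cdot H$.
\item If $i\ge2$ and $b_{l-1}\ge2\delta$, then $j=j'$, and Lemma~\ref{lem:uni}(ii) gives $[E_l]_2\le\negl\cdot H$.
\item If $i\ge2$ and $b_{l-1}<2\delta$, then $j=j'$ and $a^j_{i-1}\le5\delta$ by \eqref{ab}. By \eqref{Mprop}, $\partial_i(M^2)$ vanishes near $(a^j_1,\dots,a^j_{i-1},0,\dots,0)$. Lemma~\ref{lem:Q} gives $[q_l]_2\le\theta^j(\negl+\theta\cdot\poly)$, and so $[E_l]_2\le(\negl+\theta\cdot\poly)H$.
\end{itemize}

There are fewer than $S+L\le\poly$ terms in all. Hence
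\[
[\Psi-H]_2\le\big(\theta\cdot\poly+\negl/\theta+\tinyb/\tau\big)H .
\]
Choose $p$ so that the first summand is $\cO(J^{-6})$. For this fixed $p$ the other two decay faster than any power of $J$, because $\log(1/\tau)=p(S+1)\log J=o(m)$.
\end{proof}

\begin{lemma}\label{lem:hard}
There is $J_0(\nu)$ such that for all $J\ge J_0(\nu)$ and $K\ge1$, the polynomial $2f/\tau$ is $(L,K)$-hard.
\end{lemma}

\begin{proof}
\emph{Values.} Lemma~\ref{lem:rel} gives
\begin{equation}\label{flow}
f(x)\ge\Psi(x)\ge(1-J^{-5})\,\tau\,\big(1+\|x-\bar x\|_\circ^2\big)\qquad\text{for all }x .
\end{equation}
Suppose that $\|x-\bar x\|_\circ\le0.05$. Then $\lambda_l\le0.1$ for all $l$, so $M(a^j)=0$ and $V_l\le\tinyb$. Also $\|x\|_\circ\le2J$, so the last term of \eqref{deff} is at most $(4/J)^{2\hat m}=o(\tau)$. Using Lemma~\ref{lem:rel} again, we get
\begin{equation}\label{fup}
f(x)\le(1+o(1))\,\tau\,\big(1+\|x-\bar x\|_\circ^2\big)\qquad\text{if }\|x-\bar x\|_\circ\le0.05 ,
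\end{equation}
where $o(1)$ refers to $J\to\infty$ and is uniform in $K$ and $x$.

By \eqref{flow} and \eqref{fup}, $f$ has a minimizer $x^*$, with $f(x^*)=(1+o(1))\tau$ and $\|x^*-\bar x\|_\circ=o(1)$. Then \eqref{norms} gives $\|x^*\|\le2K\sqrt L$. If $\|x-x^*\|\le0.01$, then $\|x-\bar x\|_\circ\le0.01\sqrt{17}+o(1)\le0.05$, so $f(x)-f(x^*)\le\tau/2$ by \eqref{fup}. If $x\in X_{LK-1}$, then \eqref{far} and \eqref{flow} give $f(x)-f(x^*)>\tau/2$. In view of Lemma~\ref{lem:chain}, only convexity remains to be shown.

\emph{Convexity for $\|x\|_\circ\le J^2$.} Primes denote derivatives along a fixed direction of unit $\|\cdot\|_\circ$-norm. Near $x$, $H$ is a sum of functions $h^2$, where each $h$ is either affine, or nonnegative and convex. Each summand satisfies $(h^2)''\ge2(h')^2$. By the Cauchy--Schwarz inequality, $H''\ge(H')^2/(2H)$.

Let $\eta=1/(8J^4)$ and $w=1+\eta\|x\|_\circ^2$. Then $1\le w\le9/8$, $|w'|\le2\eta J^2$ and $w''=2\eta$. Consequently,
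\[
(wH)''\ge\frac{(H')^2}{2H}-4\eta J^2|H'|+2\eta H\ge(2\eta-8\eta^2J^4)H=\eta H .
\]
Lemma~\ref{lem:rel} gives $|(w(\Psi-H))''|\le2J^{-5}H\le\eta H$. Thus $(w\Psi)''\ge0$. The last term of \eqref{deff} is convex, so $f''\ge0$.

\emph{Convexity for $\|x\|_\circ>J^2$.} The polynomial $w\Psi$ has degree $k=\cO(\bar m)$. By \eqref{flow} and \eqref{fup}, it lies in $[0,1]$ when $\|x-\bar x\|_\circ\le0.05$. Markov's inequality on segments gives $|(w\Psi)''|=\cO(k^4)$ when $\|x-\bar x\|_\circ\le0.025$. Chebyshev's inequality on lines through $\bar x$ then gives
\[
|(w\Psi)''(x)|\le(CJ^2u)^k,\qquad\text{where }u=2\|x\|_\circ/J^2>2
\]
and $C$ is an absolute constant. The second derivative of the last term of \eqref{deff} is at least $J^{-4}u^{2\hat m-2}$. This exceeds $(CJ^2u)^k$ for all $u>2$, because $\hat m/(k\log J)\to\infty$. Hence $f''\ge0$ here as well.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
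Choose $\nu\in(0,1/10)$ with $15\nu\le\sigma$, so that $3/(2+20\nu)\ge3/2-\sigma$. Let
\[
J=\Big\lfloor\min\big\{(d/4)^{2/(1+10\nu)},\ (\kappa/400)^{4/3}\big\}\Big\rfloor .
\]
If $J\ge J_0(\nu)$, let $L=\lceil\sqrt J\rceil J$. For every $K$, Lemma~\ref{lem:hard} provides an $(L,K)$-hard polynomial of degree $2\hat m\le4J^{1/2+5\nu}\le d$. If $J<J_0(\nu)$, let $L=1$. Then the quadratic $2((1-a_1)^2+r_1^2)$ is a zero-chain, and it is $(1,K)$-hard by \eqref{norms} and \eqref{far}. In both cases, for some $c>0$ depending only on $\nu$,
\[
c\min\{d^{3/2-\sigma},\kappa\}\le\sqrt L\le\kappa/200 .
\]
Take $K=\lfloor\kappa/(200\sqrt L)\rfloor\ge1$ and $c_\sigma=c/400$. Then $N<\kappa\sqrt L/400\le LK\le\kappa^2$. Let $h$ be the $(L,K)$-hard polynomial, and put $\tilde h(x)=\varepsilon h(x/(100\rho))$. For every $U\in\rr^{n\times LK}$ with orthonormal columns, $\tilde h(U^\top\cdot)$ is a convex polynomial of degree at most $d$. By Definition~\ref{def:hard}, it has a minimizer satisfying \eqref{data}.

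We choose the columns $u_1,u_2,\dots$ of $U$ by the usual resisting oracle \cite{NY,CDHS}. Suppose that $k$ gradient queries have been answered and that $u_1,\dots,u_k$ are fixed. For a new query $y$, let $\hat y=(\langle u_1,y\rangle,\dots,\langle u_k,y\rangle,0,\dots,0)$. Answer a value query with $\tilde h(\hat y)$. For a gradient query, choose a unit vector $u_{k+1}$ orthogonal to $u_1,\dots,u_k$ and to all queries so far, including $y$. Then answer $\sum_{i\le k+1}\partial_i\tilde h(\hat y)u_i$. When the method stops, complete the orthonormal columns with vectors orthogonal to all queries and to the output. The assumption on $n$ leaves room for all these choices.

Now $U^\top y=\hat y$ for every query, and $\tilde h$ is a zero-chain. So all answers are correct for $\tilde h(U^\top\cdot)$. Since $N<LK$, the output is orthogonal to $u_{LK}$. By Definition~\ref{def:hard}, its gap exceeds $\varepsilon$.
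\end{proof}

\section{Concluding remarks}\label{sec:conclude}

Our upper and lower bounds differ by a factor $d^{o(1)}$, and we do not know whether $\min\{d^{3/2}\kappa,\kappa^2\}$ is the exact order. The lower bound also uses determinism, since the hidden directions are chosen exactly orthogonal to the queries. Whether randomization can reduce the exponent $3/2$ remains open.

The results concern $\varepsilon$-gap solutions. The methods of \cite{LM} also reach verifiable residual and KKT criteria. It would be worthwhile to determine the sharp dependence on the degree for those criteria, particularly when the constraints are polynomial as well.

\end{document}
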